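\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\pbr}{\widetilde{\mathsf{BR}}}

\title{A Short Proof of the Logarithmic Bound\\ for Stochastic Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Dziwoki and Hor\v{c}\'ik: Stochastic Fictitious Play with Gumbel perturbations finds an $\varepsilon$-Nash equilibrium of a zero-sum game with at most $n$ pure strategies per player in $O(\log n/\varepsilon^2)$ expected iterations. We track the square root of the classical Grigoriadis--Khachiyan potential. Its expected growth is bounded by a single application of $\sqrt{ab}\leq(a+b)/2$, which replaces the regret bounds, martingale concentration, and second-order expansions of earlier proofs. For the original perturbation scale, we obtain at most $(4\ln n+8)/\varepsilon^2$ expected iterations, from any initial strategies and without restarts.
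\end{abstract}

\section{Introduction}

Approximate Nash equilibria (NE) of large two-player zero-sum games are often computed by repeated calls to a best-response oracle. The oldest such method is \emph{Fictitious Play} (FP), where each player responds to everything the opponent has played so far \citep{brown,robinson}. In \emph{Stochastic Fictitious Play} (SFP), random noise is added to the utilities before each response is chosen \citep{fk,hs}.

\citet[Theorem~3]{dh} proved that SFP with Gumbel noise of a prescribed scale finds an $\varepsilon$-NE in $O(\log n/\varepsilon^2)$ expected iterations. They reduce the claim to a high-probability regret bound for exponential weights. That bound rests on two imported results: a regret theorem proved with Hoeffding's lemma, and the Hoeffding--Azuma inequality \citep[Theorem~2.2 and Lemma~4.1]{cbl}. They apply it to each player, intersect the two good events, and restart SFP whenever a run fails.

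In this paper, we prove the same theorem with none of these steps. Each player's perturbed best response follows a softmax distribution, and we consider the \emph{geometric mean} of the two normalizing sums. Let $X$ be the payoff of one play under these distributions, and let $1/\eta$ be the scale of the noise. In one iteration, the two sums are multiplied by random factors with expectations $E[e^{-\eta X}]$ and $E[e^{\eta X}]$. By the inequality of arithmetic and geometric means (AM--GM), the expected growth factor of their geometric mean is at most $E[\cosh\eta X]$. Markov's inequality then gives the theorem.

The conclusion is slightly stronger than the original one, since it holds for a single run of SFP and comes with an exponential tail bound. The proof does not rely on any result from the cited works.

\section{Related Work}

Deriving an approximate equilibrium from regret bounds is a standard technique; see \citet{fs} and \citet{cbl}. High-probability regret bounds can also be obtained without Azuma's inequality, by means of drifting games \citep{ls}.

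The closest work to ours starts with \citet{gk}. They analyzed a version of FP that samples from softmax distributions and proved the rate $O(\log n/\varepsilon^2)$ with an exponential potential, after reducing to symmetric games. For general games, the potential becomes the product of the two players' normalizing sums. This form appears in \citet[Lemma~1]{ky}, where the players use different bases $1\pm\varepsilon$ to get a multiplicative guarantee. It also appears in \citet[Lemma~1]{emmr} and \citet[Lemma~1]{ag}, whose sampling rule is that of SFP with Gumbel noise of another scale. We take from these papers both the product and the plan of applying Markov's inequality to it.

The last two proofs are the simplest ones known to us. Both replace the exponentials by second-order estimates valid for small steps, expand the product using the independence of the two players' samples, and check that the first-order terms cancel. Rescaled to payoffs in $[-1/2,1/2]$, they bound the expected growth factor of the product, for $\eta\leq1$, by $(1+\eta^2/6)^2$ and $1+3\eta^2/4$, respectively. At the scale prescribed by \citet{dh}, the first estimate is strong enough as long as $\eta\leq1$, and the second is too weak when $n$ is large and $\varepsilon$ is small.

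Our contribution is to take the square root of the product, so that AM--GM replaces this whole computation. There is no expansion, remainder term, or cancellation to check. The resulting estimate holds for every $\eta>0$, does not use independence between the players, and is tight.

\section{Background}

We follow the notation of \citet{dh}. We write $[n]=\{1,\ldots,n\}$, $\bm{e}_i$ for the $i$-th standard basis vector, and $\pi_i(\bm{w})=w_i$ for the $i$-th component of a vector $\bm{w}$. In a \emph{matrix game} $\bm{M}\in\mathbb{R}^{m\times n}$, the row player picks $i\in[m]$, the column player picks $j\in[n]$, and the former pays $\bm{M}(i,j)$ to the latter. A pair of mixed strategies is an \emph{$\varepsilon$-NE} if neither player gains more than $\varepsilon$ by deviating. For $\bm{p}\in\mathbb{R}^m$ and $\bm{q}\in\mathbb{R}^n$, put
\[
\gap(\bm{p},\bm{q})=\max_{j\in[n]}\pi_j(\bm{p}^\top\bm{M})-\min_{i\in[m]}\pi_i(\bm{M}\bm{q}).
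\]
For mixed strategies, the expected payment $\bm{p}^\top\bm{M}\bm{q}$ lies between this minimum and this maximum. Hence they form an $\varepsilon$-NE whenever $\gap(\bm{p},\bm{q})\leq\varepsilon$.

Fix a scale $\beta>0$ and write $\eta=1/\beta$. The \emph{Gumbel distribution} $G(0,\beta)$ has the distribution function $F(s)=\exp(-e^{-\eta s})$. The \emph{perturbed best responses} are
\[
\pbr_r(\bm{q})=\argmin_{i\in[m]}\pi_i(\bm{M}\bm{q}-\bm{u}),\qquad
\pbr_c(\bm{p})=\argmax_{j\in[n]}\pi_j(\bm{p}^\top\bm{M}+\bm{v}),
\]
where the components of $\bm{u}$ and $\bm{v}$ are drawn independently from $G(0,\beta)$ at every call. Ties have probability zero.

The distribution of these responses is given by the classical Gumbel-max trick \citep{gumbel}; see also \citet[Chapter~3]{train}. We include its standard proof.

\begin{lemma}\label{l:gumbel}
Let $\bm{w}\in\mathbb{R}^d$, and let $z_1,\ldots,z_d$ be independent samples from $G(0,\beta)$. The probability that the index $i$ maximizes $w_i+z_i$ is proportional to $e^{\eta w_i}$.
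\end{lemma}
\begin{proof}
Condition on $w_i+z_i=s$. As $F'(s)=\eta e^{-\eta s}F(s)$, the probability equals
\[
\int_{\mathbb{R}}F'(s-w_i)\prod_{h\neq i}F(s-w_h)\,ds
=e^{\eta w_i}\int_{\mathbb{R}}\eta e^{-\eta s}\prod_{h=1}^{d}F(s-w_h)\,ds.
\]
The last integral does not depend on $i$.
\end{proof}

\section{Stochastic Fictitious Play}

Algorithm~\ref{alg:sfp} restates SFP as defined by \citet{dh}. The vectors $\bm{p}$ and $\bm{q}$ count how often each pure strategy has been played, so the components of each sum to $t$. On termination, $\gap(\bm{p}/t,\bm{q}/t)\leq\varepsilon$. Thus the output is always an $\varepsilon$-NE, and it remains to bound the number of iterations of the loop.

\begin{algorithm}[ht]
\caption{Stochastic Fictitious Play}\label{alg:sfp}
\begin{algorithmic}
\Require A row $k$, a column $l$, an accuracy $\varepsilon>0$, a scale $\beta>0$
\State $t\gets1$, $\bm{p}\gets\bm{e}_k$, $\bm{q}\gets\bm{e}_l$
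\While{$\gap(\bm{p},\bm{q})>t\varepsilon$}
  \State $I\gets\pbr_r(\bm{q})$, $J\gets\pbr_c(\bm{p})$
  \State $t\gets t+1$, $\bm{p}\gets\bm{p}+\bm{e}_I$, $\bm{q}\gets\bm{q}+\bm{e}_J$
\EndWhile
\State \Return $\tuple{\bm{p}/t,\bm{q}/t}$
\end{algorithmic}
\end{algorithm}

Define the two normalizing sums and their geometric mean by
\[
A(\bm{q})=\sum_{i=1}^m e^{-\eta\pi_i(\bm{M}\bm{q})},\qquad
B(\bm{p})=\sum_{j=1}^n e^{\eta\pi_j(\bm{p}^\top\bm{M})},\qquad
\Phi(\bm{p},\bm{q})=\sqrt{A(\bm{q})B(\bm{p})}.
\]
Keeping only the largest term of each sum gives
\begin{equation}\label{eq:gap}
\Phi(\bm{p},\bm{q})\geq e^{\eta\,\gap(\bm{p},\bm{q})/2}.
\end{equation}
So $\Phi$ exceeds $e^{t\eta\varepsilon/2}$ for as long as SFP keeps running. The next lemma limits how fast $\Phi$ can grow in expectation.

\begin{lemma}\label{l:step}
Let $\bm{M}\in[-1/2,1/2]^{m\times n}$, $\bm{p}\in\mathbb{R}^m$, and $\bm{q}\in\mathbb{R}^n$. For $I=\pbr_r(\bm{q})$ and $J=\pbr_c(\bm{p})$, we have
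\[
E[\Phi(\bm{p}+\bm{e}_I,\bm{q}+\bm{e}_J)]\leq\cosh(\eta/2)\,\Phi(\bm{p},\bm{q}).
\]
\end{lemma}
\begin{proof}
Let $x_i=P(I=i)$ and $y_j=P(J=j)$. Lemma~\ref{l:gumbel}, applied to $-\bm{M}\bm{q}$ and $\bm{p}^\top\bm{M}$, gives $x_i=e^{-\eta\pi_i(\bm{M}\bm{q})}/A(\bm{q})$ and $y_j=e^{\eta\pi_j(\bm{p}^\top\bm{M})}/B(\bm{p})$. Hence the update multiplies $\Phi$ by $\sqrt{ab}$, where
\[
a=\frac{A(\bm{q}+\bm{e}_J)}{A(\bm{q})}=\sum_i x_i e^{-\eta\bm{M}(i,J)},\qquad
b=\frac{B(\bm{p}+\bm{e}_I)}{B(\bm{p})}=\sum_j y_j e^{\eta\bm{M}(I,j)}.
\]
By AM--GM,
\[
E\bigl[\sqrt{ab}\,\bigr]\leq\frac{E[a]+E[b]}{2}
=\sum_{i,j}x_iy_j\cosh\bigl(\eta\bm{M}(i,j)\bigr)\leq\cosh(\eta/2).\qedhere
\]
\end{proof}

We can now prove Theorem~3 of \citet{dh}, with an explicit constant. The assumption $n\geq2$ is implicit in their statement, as $\beta$ is undefined for $n=1$.

\begin{theorem}\label{th:sfp}
Let $\bm{M}\in[0,1]^{m\times n}$ with $m\leq n$ and $n\geq2$, let $\varepsilon>0$, and put
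\[
\beta=\frac{2+\sqrt{2\ln n}}{\varepsilon\sqrt{8\ln n}}.
\]
From any initial strategies, SFP with perturbations from $G(0,\beta)$ returns an $\varepsilon$-NE after $N$ iterations, where
\[
E[N]\leq\frac{4\ln n+8}{\varepsilon^2}\in O\left(\frac{\log n}{\varepsilon^2}\right).
\]
\end{theorem}
\begin{proof}
The initial gap is at most $1$, so $N=0$ if $\varepsilon\geq1$. Assume $\varepsilon<1$. Subtract $1/2$ from every entry of $\bm{M}$. This lowers all components of $\bm{M}\bm{q}$ and $\bm{p}^\top\bm{M}$ by $t/2$, so it changes neither the responses nor the gap.

Let $g_t$ and $\Phi_t$ be the values of $\gap$ and $\Phi$ when the counter equals $t$. To define them for all $t\geq1$, we let the updates continue after termination. We have $\Phi_1\leq ne^{\eta/2}$, since each sum initially has at most $n$ terms, each at most $e^{\eta/2}$. Applying Lemma~\ref{l:step} conditionally on the past in each iteration, and using the standard inequality $\cosh z\leq e^{z^2/2}$, we get $E[\Phi_t]\leq ne^{\eta/2+t\eta^2/8}$. By \eqref{eq:gap} and Markov's inequality,
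\begin{equation}\label{eq:tail}
P(N\geq t)\leq P(g_t>t\varepsilon)\leq e^{-t\eta\varepsilon/2}E[\Phi_t]
\leq n\,e^{\eta/2-t\eta(4\varepsilon-\eta)/8}.
\end{equation}

It remains to substitute the scale. With $\sigma=\sqrt{2\ln n}>1$, we have $\eta=2\varepsilon\sigma/(2+\sigma)\in[2\varepsilon/3,2\varepsilon]$. On this interval $\eta/2\leq1$ and $\eta(4\varepsilon-\eta)\geq20\varepsilon^2/9\geq2\varepsilon^2$. Therefore $P(N\geq t)\leq n e^{1-t\varepsilon^2/4}$, and
\[
E[N]=\sum_{t\geq1}P(N\geq t)
\leq\int_0^\infty\min\bigl\{1,\,ne^{1-t\varepsilon^2/4}\bigr\}\,dt
=\frac{4(\ln n+1)}{\varepsilon^2}+\frac{4}{\varepsilon^2}.\qedhere
\]
\end{proof}

Inequality~\eqref{eq:tail} also covers the restarted procedure of \citet{dh}, whose runs have length $T=(2+\sigma)^2/\varepsilon^2$. Indeed, $\ln n=T\eta^2/8=\sigma^2/2$ and $T\eta\varepsilon/2=\sigma^2+2\sigma$. For $\varepsilon<1$ and every integer $t\geq T$, we thus have $P(g_t>t\varepsilon)\leq e^{1-2\sigma}<1/2$, which recovers their success probability for a single run.

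The factor in Lemma~\ref{l:step} cannot be lowered for any $\eta$. In Matching Pennies with payoffs $\pm1/2$ and $\bm{p}=\bm{q}=\tuple{1,1}$, we have $a=b=\cosh(\eta/2)$ whatever $I$ and $J$ are.

\section{Conclusions}

The logarithmic bound for SFP follows from the Gumbel-max trick, one use of AM--GM, and Markov's inequality. The particular value of $\beta$ enters only in the last paragraph of the proof. Inequality~\eqref{eq:tail} gives an exponentially decreasing tail for every $\beta>1/(4\varepsilon)$. Its rate is best at $\beta=1/(2\varepsilon)$, a scale that does not depend on $n$, where the same summation yields $E[N]\leq(2\ln n+4)/\varepsilon^2$.

\end{document}
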